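# Optimal Time-Varying Lockdown over Long Horizons: A Sharp Threshold and a Tight Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lockdowns trade economic losses against infections. Ma, Liu and Olshevsky showed how to compute the cheapest fixed lockdown that stabilizes an epidemic on a travel network. This is a proxy for a harder problem: minimize economic cost plus a price $\lambda$ per infection, over all time-varying lockdowns, under the nonlinear dynamics. We determine the worst-case approximability of that problem when the horizon $T$ is long. We use their lockdown cost and a deterministic model, containing the SIR, SEIR and their COVID-19 models, in which every population starts with some infection.

There is an explicit critical price $\lambda_c$, proportional to $T$. With $\theta=\min(1,\lambda/\lambda_c)$, a local feedback rule that needs no origin–destination data is within a factor $1/\theta$ of optimal on every network, up to an explicit additive error. For a fixed supercritical network and $\lambda$ proportional to $T$, the error is $O(\sqrt T)$ and the optimum has order $T$. In this limit the rule is therefore optimal when $\lambda\ge\lambda_c$. For $\theta<1$, beating $1/\theta$ by any constant is NP-hard, even when the additive error is negligible. That reduction uses large reproduction numbers, but hardness by some constant factor holds for every fixed reproduction parameter above one, at prices arbitrarily close to $\lambda_c$.

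## 1. Introduction

A government waiting for a vaccine must decide where to restrict activity, how strongly, and when. It can suppress the epidemic throughout. It can also accept infections in some places, so that the resulting immunity makes later restrictions cheaper. Weighing these options is an optimal control problem, and many versions of it were studied during the COVID-19 pandemic [3–5]. On a network the problem is nonconvex, and the numerical methods in use do not certify global optimality.

Ma, Liu and Olshevsky [1] avoided this difficulty by asking for the cheapest *fixed* lockdown that satisfies an eigenvalue bound. They explain that they chose this criterion because they knew of no efficient way to optimize total infections, and that existing optimal control methods have no guarantee of efficiency. This leaves open whether the original problem is actually hard, and how much a planner could gain by solving it.

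Here we answer both questions for long horizons, using the travel model and cost function of [1] and assuming that every population has some initial infection. The answer depends on the price of an infection. Above a critical price, a simple rule is asymptotically optimal among all time-varying lockdowns: each location restricts activity just enough to keep its infection risk under a quota. At a fraction $\theta$ of the critical price, the same rule asymptotically loses at most a factor $1/\theta$. Unless P = NP, no polynomial-time algorithm guarantees a better constant over all instances, even if it is given the entire travel matrix.

## 2. Results

**A network model with infection age.** There are population groups $j$ of sizes $N_j>0$, and locations $l$. Members of group $j$ spend a fraction $\tau_{jl}\ge0$ of their time at location $l$, where $0<\sum_l\tau_{jl}\le1$. The attendance at $l$ is $m_l=\sum_jN_j\tau_{jl}>0$. A lockdown is a measurable function $z(t)$ with entries in $(0,1]$, and $z_l$ multiplies transmission at $l$. This description of travel and lockdown is taken from [1, 2].

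Let $s_j$ be the susceptible fraction of group $j$, with initial value $s_j^0$, and let $f_j$ be the group's mean infectiousness. The dynamics are

$$
p_l=\frac1{m_l}\sum_jN_j\tau_{jl}f_j,\qquad y_j=\sum_l\tau_{jl}z_lp_l,\qquad i_j=s_jy_j,\qquad \dot s_j=-i_j, \tag{1}
$$

$$
f_j(t)=f_j^0(t)+\int_0^tg(r)\,i_j(t-r)\,dr. \tag{2}
$$

Thus $p_l$ is the mean infectiousness of the people at $l$, $y_j$ is the hazard of infection, and $i_j$ is the incidence. The function $g(r)$ is infectiousness at time $r$ after infection, and $f_j^0$ is the contribution of the initial cases.

The reproduction parameter $R=\int_0^\infty g$ is the basic reproduction number of a population that never stays home. The SIR model has $g(r)=\beta e^{-\gamma r}$ and $f_j=\beta x_j$, where $x_j$ is the infected fraction. The COVID-19 model of [1], which includes SEIR, has $f_j=\beta^{\rm a}x_j^{\rm a}+\beta^{\rm s}x_j^{\rm s}$.

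**Lockdown cost.** As in [1], the cost per unit time is $c(z)=\sum_lc_l(1/z_l-1)$, with $c_l>0$. A vaccine arrives at time $T$, and each infection before then costs $\lambda>0$. The objective is

$$
J(z)=K(z)+\lambda I(z),\qquad K(z)=\int_0^Tc(z(t))\,dt,\qquad I(z)=\sum_jN_j\big(s_j^0-s_j(T)\big).
$$

We write $J^*$ for its infimum over all lockdowns.

### 2.1. Analytical Results

Define

$$
v_l=\sqrt{c_l/m_l},\qquad a=\tau v,\qquad \lambda_c=RT\max_ja_j^2,\qquad \theta=\min(1,\lambda/\lambda_c).
$$

To interpret the critical price $\lambda_c$, suppose that halving transmission costs $\bar c$ per attendee per unit time at every location. Then $\lambda_c\le RT\bar c$ on every network.

**The quota rule.** Given a common constant $\delta>0$, location $l$ chooses

$$
z_l(t)=\min\Big\{1,\ \frac{\kappa(t)\,v_l}{p_l(t)}\Big\},\qquad \kappa(t)=\frac{\delta}{(1+t)^2}. \tag{3}
$$

This is the mildest restriction that keeps the local risk $z_lp_l$ at or below the quota $\kappa v_l$. A location needs its own cost, its own attendance, and the current infectiousness of its visitors. It does not need to know where they come from.

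**Main theoretical contribution.** Theorem 1 in the Supplementary Information makes three statements.

1. On every network, the rule (3) with a suitable $\delta$ has objective at most $J^*/\theta+\mathcal E$. For a fixed supercritical network and $\lambda$ proportional to $T$, the error satisfies $\mathcal E/J^*=O(T^{-1/2})$.
2. For every rational $\theta<1$, approximating $J^*$ within any constant factor smaller than $1/\theta$ is NP-hard. This holds for the SIR model with a large constant $R$, on instances where $\mathcal E/J^*$ is as small as we wish.
3. For every fixed rational $R>1$, approximating $J^*$ within some constant factor is already NP-hard at prices arbitrarily close to $\lambda_c$.

Letting $\theta\to0$ in the second statement shows that the general problem has no constant-factor approximation unless P = NP.

### 2.2. What Can a Time-Varying Lockdown Gain?

Let $C(s)$ be the cost rate of the optimal stabilizing lockdown of [1], with decay rate zero and susceptible fractions $s$. The central estimate is that *every* lockdown satisfies

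$$
K(z)\ \ge\ T\,C(s(T))-O(1),
$$

where the constant does not depend on $T$ or $z$. Pulsed, staggered and rotating closures can therefore save a cost of order $T$ only through the immunity they create.

One infection in group $j$ lowers $C$ by at most $Ra_j^2$, so buying immunity does not pay when $\lambda\ge\lambda_c$. Below that price, the planner may want to expose some groups and protect others. The controls act on locations, however, and groups share locations. The resulting selection problem is the source of the hardness.

## 3. Discussion

These results give the eigenvalue problem of [1] a precise role in optimal control. Above the critical price, its value is the leading term of the optimum of the nonlinear, time-varying problem. Below the critical price, it estimates that term with the best worst-case ratio available in polynomial time, unless P = NP.

There are several limitations. The threshold is sharp over the class of all networks, and a particular network may be easy at lower prices. The additive error need not be small over a few generations of infection. The model is deterministic, so a strict lockdown cannot eliminate the disease, and it excludes reinfection. The rule tolerates measurement error (Section S6), but we have not analyzed reporting delays. Finally, the exact approximation ratio for a fixed $R$ remains open.

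---

# Supplementary Information

## S1. Related Work

The closest work is [1], which builds on the mobility model of [2]. We take from it the cost function, the stabilizing lockdown problem, and the symmetric form of its constraint. Its guarantees concern fixed lockdowns under an eigenvalue bound. Ours compare against all time-varying lockdowns and count actual infections.

Time-varying lockdowns for several groups or locations are computed numerically in [4, 5]. For SIS dynamics, the optimality equations are described as intractable in [6]. The recent predictive controller of [7] guarantees decay under a spectral constraint, but not global optimality. Hardness is known for static interventions such as edge deletion [13, 14]. We know of no earlier matching approximation and hardness bounds for time-varying lockdown on networks.

For a single population, the competition between suppression and mitigation is well known [8, 9], as is the value of holding the reproduction number near one [10]. Local feedback is also an established idea. Decentralized controllers eliminate SIS epidemics in [11], and local prevalence rules are tuned numerically in [12]. What we add is the comparison with the global optimum.

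Two proof ideas have earlier sources. The Cauchy–Schwarz step in Lemma 4 is the one that reduces the Donsker–Varadhan functional [16] to a quadratic form for symmetric operators. Our Label Cover reduction follows the pattern of red-blue set cover [15], but must also handle fractional exposures and be realized by the dynamics.

## S2. Mathematical Background

To *estimate $J^*$ within a factor $\varrho$* is to output a number in $[J^*,\varrho J^*]$. Evaluating a $\varrho$-approximate lockdown gives such a number. We use two known hardness results.

### S2.1. Label Cover

An instance of order $d$ has a biregular bipartite graph with sides $U_1,U_2$ and edges $e=(e_1,e_2)\in E$. Vertices of $U_h$ take labels in $[D_h]$, where $D=D_1=6^d$ and $D_2=3^d$. Each edge has maps $\pi_{e,h}:[D]\to[D_h]$. The map $\pi_{e,1}$ is the identity, and $\pi_{e,2}$ is exactly $2^d$-to-one. A labeling satisfies $e$ if $\pi_{e,2}$ sends the label of $e_1$ to that of $e_2$.

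**Fact A** ([17, 18]; see [19, Section 2]). *There is $\nu>0$ such that, for every fixed $d$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $2^{-\nu d}$ can be.*

### S2.2. Maximum Cut

**Fact B** ([20]). *There is $\nu'>0$ such that estimating the maximum cut of a cubic graph on $n$ vertices within additive error $\nu'n$ is NP-hard.*

## S3. Analytical Calculations

### S3.1. The Main Theorem

Write $G(t)=\int_t^\infty g$.

**Assumption 1.** The function $g$ is continuous, bounded, and positive on $(0,\infty)$. Its third moment is finite, and the unit of time is chosen so that $\int_0^\infty r^3g(r)\,dr\le R$. Each $s_j^0$ lies in $(0,1]$. Each $f_j^0$ is continuous and satisfies $\xi G\le f_j^0\le\Xi G$ for constants $0<\xi\le\Xi$.

The last condition places the initial state between those produced by constant past incidences $\xi$ and $\Xi$. It holds in the SIR, SEIR and COVID-19 models whenever all infected compartments are initially positive. By Hölder's inequality, the first two moments of $g$ are also at most $R$.

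Since $\int i_j\le1$, the functions $f_j,p_l,y_j,i_j$ are all bounded by $R\Xi+\|g\|_\infty$. Standard Volterra theory then gives a unique global solution of (1)–(2). The same holds under the feedback (3), because $z_lp_l=\min(p_l,\kappa v_l)$ is Lipschitz in $p_l$.

Set

$$
S=R\sum_lc_l,\qquad A=\sum_l\sqrt{c_lm_l},\qquad L=\log(1+1/\xi),
$$

$$
\mathcal E=S\big(1+L+2\log(1+T)\big)+4A\sqrt{\lambda R\,\Xi}.
$$

The rows of $\tau$ sum to at most one, so $a_j^2\le\sum_l\tau_{jl}v_l^2$. Consequently

$$
R\sum_jN_ja_j^2\le S,\qquad \sum_jN_ja_j=A. \tag{4}
$$

**Theorem 1.**

1. *Under Assumption 1, the quota rule $z^{\rm q}$ with $\delta=\sqrt{R\Xi/\lambda}$ satisfies*
$$
J(z^{\rm q})\le J^*/\theta+\mathcal E .
$$
*Moreover, $\theta\,TC(s^0)-\mathcal E\le J^*\le TC(s^0)+\mathcal E$.*
2. *Fix a rational $\theta\in(0,1)$, a factor $1\le\varrho<1/\theta$, and $\varepsilon_0>0$. It is NP-hard to estimate $J^*$ within $\varrho$ on SIR instances with $\lambda=\theta\lambda_c$ and $\mathcal E\le\varepsilon_0J^*$.*
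3. *Fix $\theta_0\in(0,1)$ and a rational $R>1$. There is $\varrho>1$ such that, for every $\varepsilon_0>0$, it is NP-hard to estimate $J^*$ within $\varrho$ on SIR instances with $\beta/\gamma=R$, $\lambda\ge\theta_0\lambda_c$ and $\mathcal E\le\varepsilon_0J^*$.*

*In parts 2 and 3, the instances satisfy Assumption 1, and $T,\lambda,\beta,\gamma$ and the initial fractions do not depend on the size of the network. One may require $\tau$ to be square with positive diagonal, as in [1].*

We first express the stabilizing cost as the maximum of a quadratic form. We then use this form to bound every lockdown from below and the quota rule from above.

### S3.2. The Cost of a Stabilizing Lockdown

For $s\ge0$, let

$$
Q=R\,\tau^\top{\rm diag}(N_js_j)\,\tau,\qquad P={\rm diag}(m)^{-1}Q.
$$

The reproduction number under a fixed lockdown $z$ is the spectral radius $\rho({\rm diag}(z)P)$. The problem of [1] with decay rate zero is

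$$
C(s)=\min\{c(z):\ 0<z\le\mathbf 1,\ \rho({\rm diag}(z)P)\le1\}.
$$

In particular, $C(s)>0$ exactly when the uncontrolled epidemic is supercritical. Define

$$
\Psi(w,s)=R\sum_jN_js_j(\tau w)_j^2-\sum_lm_lw_l^2 .
$$

**Lemma 2.** *We have $C(s)=\max_{0\le w\le v}\Psi(w,s)$. If $Pv\ge v$, then $C(s)=\Psi(v,s)$, and $z_l=v_l/(Pv)_l$ is optimal.*

*Proof.* The matrix ${\rm diag}(z)P$ is similar to ${\rm diag}(z/m)^{1/2}Q\,{\rm diag}(z/m)^{1/2}$. So $z$ is feasible exactly when $Q\preceq{\rm diag}(m/z)$. For such $z$ and any $0\le w\le v$,

$$
\Psi(w,s)\le\sum_lm_lw_l^2(1/z_l-1)\le c(z).
$$

Conversely, let $w$ maximize $\Psi$. The first-order conditions give $w=\min(v,Pw)$. Hence the symmetric nonnegative matrix $Q$ has no nonzero entries joining the support of $w$ to its complement.

On the complement we have $Q\preceq{\rm diag}(m)$. Otherwise some $w'$ supported there would have $\Psi(w',s)>0$, and adding a small multiple of $|w'|$ to $w$ would increase $\Psi$.

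Put $z_l=1$ on the complement and $z_l=w_l/(Pw)_l\le1$ on the support. On the support, $w$ is a positive eigenvector of ${\rm diag}(z)P$ with eigenvalue one. Thus $z$ is feasible. Since $z_l<1$ implies $w_l=v_l$, we get $c(z)=\sum_lm_lw_l^2(1/z_l-1)=\Psi(w,s)$.

If $Pv\ge v$, the construction in the last paragraph applies directly to $w=v$. ∎

### S3.3. A Lower Bound for Every Lockdown

The first estimate concerns a single group. It limits how much the timing of infections can lower the ratio of infectiousness to incidence.

**Lemma 3.** *If $K(z)<\infty$, then $\int_0^T(f_j/i_j)\,dt\ge R(T-L)$ for every $j$.*

*Proof.* On $[0,T]$ every $p_l$ is at least $\xi G(T)>0$, and $s_j$ is bounded away from zero. So $i_j$ is bounded below by a positive multiple of some $z_l$. Since $1/z_l$ is integrable and $i_j$ is bounded, $\log i_j$ is integrable.

Extend $i_j$ by the value $\xi$ to negative times, and put $\phi=\log(i_j/\xi)$. Assumption 1 gives $f_j(t)\ge\int_0^\infty g(r)i_j(t-r)\,dr$. Using $e^x\ge1+x$, and $\phi=0$ at negative times, we obtain

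$$
\int_0^T\frac{f_j}{i_j}\,dt\ \ge\int_0^\infty g(r)\int_0^T\big(1+\phi(t-r)-\phi(t)\big)\,dt\,dr
=RT-\int_0^TG(T-t)\phi(t)\,dt .
$$

The measure $G(T-t)\,dt/R$ on $[0,T]$ has mass at most one and density at most one. Also $\phi\le\log(1+i_j/\xi)$, which is concave in $i_j$ and vanishes at zero. By Jensen's inequality, the last integral is at most $R\log\big(1+\xi^{-1}\int_0^Ti_j\big)\le RL$. ∎

**Lemma 4.** *Every lockdown satisfies $K(z)\ge TC(s(T))-SL$.*

*Proof.* Assume $K(z)<\infty$ and fix $0\le w\le v$. By (1) and Cauchy–Schwarz,

$$
\sum_l\frac{m_lw_l^2}{z_l}=\sum_jN_jf_j\sum_l\frac{\tau_{jl}w_l^2}{z_lp_l}\ \ge\ \sum_jN_jf_j\frac{(\tau w)_j^2}{y_j}.
$$

This step uses the fact that people transmit and catch the disease in the same places. Since $c_l\ge m_lw_l^2$ and $z_l\le1$, it follows that

$$
c(z(t))\ \ge\ \sum_jN_j(\tau w)_j^2\,s_j(t)\frac{f_j(t)}{i_j(t)}-\sum_lm_lw_l^2. \tag{5}
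$$

Replace $s_j(t)$ by the smaller value $s_j(T)$ and integrate. Lemma 3 and (4) give $K(z)\ge T\Psi(w,s(T))-SL$. Now maximize over $w$ and apply Lemma 2. ∎

### S3.4. Lockdown Design

**Lemma 5.** *For every $\delta>0$, the quota rule satisfies $I\le\delta A$ and*

$$
K\le TC(s^0)+S\big(1+2\log(1+T)\big)+\frac{7R\,\Xi A}{3\delta}.
$$

*The lower bound on $f^0$ in Assumption 1 is not used in these estimates.*

*Proof.* Put $w_l(t)=z_lp_l/\kappa$ and $b(t)=\tau w(t)$. Then $0\le w\le v$, $0\le b\le a$, and $y_j=\kappa b_j$. Since $\int_0^\infty\kappa=\delta$, equation (4) gives $I\le\delta A$.

At each location, either $z_l=1$ or $w_l=v_l$. Therefore

$$
c(z)=\sum_lm_lw_l^2\Big(\frac1{z_l}-1\Big)=\sum_jN_jb_j\frac{f_j}{\kappa}-\sum_lm_lw_l^2. \tag{6}
$$

By (2),

$$
\frac{f_j(t)}{\kappa(t)}\le\frac{\Xi G(t)}{\kappa(t)}+s_j^0\int_0^tg(r)\,b_j(t-r)\frac{\kappa(t-r)}{\kappa(t)}\,dr. \tag{7}
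$$

We have $\int_0^\infty G(t)(1+t)^2dt=\int_0^\infty g(r)(r+r^2+r^3/3)\,dr\le7R/3$. So the first term of (7) contributes at most $7R\Xi A/(3\delta)$ to $K$.

For the second term, fix $r\le T$ and write the ratio of quotas as one plus a nonnegative remainder. Cauchy–Schwarz gives

$$
\begin{aligned}
\int_r^Tb_j(t)b_j(t-r)\frac{\kappa(t-r)}{\kappa(t)}\,dt
&\le\int_0^Tb_j^2\,dt+a_j^2\int_0^{T}\Big[\Big(1+\frac r{1+t}\Big)^2-1\Big]dt\\
&\le\int_0^Tb_j^2\,dt+a_j^2\big(2r\log(1+T)+r^2\big).
\end{aligned}
$$

Integrate against $g(r)$, substitute into (6), and use (4). This yields

$$
K\le\int_0^T\Psi(w(t),s^0)\,dt+S\big(1+2\log(1+T)\big)+\frac{7R\,\Xi A}{3\delta}.
$$

The integrand is at most $C(s^0)$ by Lemma 2. ∎

*Proof of Theorem 1, part 1.* With the stated $\delta$, Lemma 5 gives

$$
J^*\le J(z^{\rm q})\le TC(s^0)+\mathcal E-SL. \tag{8}
$$

For any lockdown, Lemma 2 and $\tau w\le a$ imply $TC(s(T))\ge TC(s^0)-\lambda_cI$. Since $\theta\le1$ and $\lambda\ge\theta\lambda_c$, Lemma 4 gives

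$$
J(z)\ge\theta(K+\lambda_cI)\ge\theta\big(TC(s^0)-SL\big). \tag{9}
$$

All claims follow from (8) and (9). ∎

### S3.5. Reduction to a Choice of Immunity

Let $\lambda=\ell T$, and define

$$
\Phi(s)=C(s)+\ell\sum_jN_j(s_j^0-s_j).
$$

Call $s$ *reachable* if some lockdown attains it in finite time at finite cost. Every reachable state has the form

$$
s_j=s_j^0e^{-Y_j},\qquad Y=\tau W,\qquad W_l=\int z_lp_l\,dt\ge0. \tag{10}
$$

**Lemma 6.** *We have $J^*\ge T\inf\Phi-SL$, where the infimum is over reachable states. If $s$ is reached at a time $T_0\le T$ at cost $K_0$, then*

$$
J^*\le T\Phi(s)+K_0+\mathcal E',
$$

*where $\mathcal E'$ is $\mathcal E$ with $\Xi$ replaced by $\Xi'=(1+R)\Xi+\|g\|_\infty$. In particular, for a fixed network and fixed $\ell$, $J^*/T\to\inf\Phi$ as $T\to\infty$.*

*Proof.* The lower bound follows from Lemma 4. For the upper bound, reach $s$ and then start the quota rule with its clock reset and $\delta=\sqrt{R\Xi'/\lambda}$. Cases that occurred before $T_0$ contribute at most $(\Xi+\sup i_j)G(t)\le\Xi'G(t)$ to $f_j(T_0+t)$. Lemma 5 therefore applies to the remaining time. The limit follows because $\mathcal E'=O(\sqrt T)$. ∎

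### S3.6. Hardness Below the Critical Price

Both reductions use the SIR model with $\gamma=2$ and $\beta=2R$. Every group starts with infected fraction $x^0$ and susceptible fraction $1-x^0$, so Assumption 1 holds with $\xi=\Xi=2x^0$. We set $c_l=m_l$. Then $v=\mathbf 1$, and $a_j$ is the $j$th row sum of $\tau$.

We will use two consequences of (1). First, $p_l\le2R$. Second, whenever $z_l=1$,

$$
\dot x_j\ge2\Big(\frac{R\,s_jN_j\tau_{jl}^2}{m_l}-1\Big)x_j. \tag{11}
$$

It is enough to construct rectangular matrices $\tau$. Splitting a group into equal parts changes nothing. We may also split a location into copies that share its column of $\tau$ and its cost equally. The dynamics then depend only on the average of the copies' controls, and by convexity equal controls are cheapest. Neither operation changes $J^*$, $\lambda_c$ or $\mathcal E$. Making one copy of $j$ and one copy of $l$ for each nonzero entry $\tau_{jl}$, and pairing them, gives a square matrix with positive diagonal.

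*Proof of Theorem 1, part 2.* Fix a rational $0<\varepsilon<1/4$ with $(1-4\varepsilon)/(\theta+7\varepsilon)>\varrho$. Put $M=4/(\theta\varepsilon)$, and choose an even $d$ so large that

$$
(3M/\varepsilon)^2\,2^{-\nu d}\le\varepsilon/3,\qquad M/\sqrt{D_2}\le\varepsilon/3. \tag{12}
$$

**Construction.** Take a Label Cover instance of order $d$. Create a location $(e,\alpha)$ for each $e\in E$ and $\alpha\in[D]$. There are two kinds of groups.

- The *edge group* $e$ has size $1/|E|$. It spends time $1/D$ at each location $(e,\alpha)$.
- For $u\in U_h$ and $\omega\in[D_h]$, the *label group* $(u,\omega)$ has size $\varepsilon/|U_h|$. It divides a total time $D_h^{-1/2}$ equally among the locations $(e,\alpha)$ with $e_h=u$ and $\pi_{e,h}(\alpha)=\omega$.

By regularity, the label groups of side $h$ partition the locations into $|U_h|D_h$ classes of equal size. Hence

$$
m_l=\frac{1+\varepsilon\sqrt{D_1}+\varepsilon\sqrt{D_2}}{|E|D}\le\frac3{|E|},\qquad \sum_lm_l\le3D.
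$$

Set $x^0=\varepsilon$, $R=6D^2/\varepsilon$ and $\ell=\theta R$. Since $\max_ja_j=1$, we have $\lambda=\theta\lambda_c$.

**Satisfiable instances.** Fix a labeling that satisfies every edge. For each $e$, set $z=1$ at the location $(e,\alpha)$ where $\alpha$ is the label of $e_1$. At all other locations set $z=\zeta$. Run this lockdown until $T_0=\log(1/\varepsilon)$, with $\zeta=1/(4DRT_0)$.

While $s_e\ge\varepsilon$, inequality (11) gives $\dot x_e\ge2x_e$. Since $x_e\le1<\varepsilon e^{2T_0}$, we must have $s_e(T_0)<\varepsilon$.

The label groups that agree with the labeling have total size $2\varepsilon$. The others have total size at most $2\varepsilon D$ and visit only locations with $z=\zeta$. They suffer at most $2\varepsilon D\cdot2R\zeta T_0=\varepsilon$ infections. Total infections are therefore at most $1+3\varepsilon$. By Lemma 2,

$$
C(s(T_0))\le R\sum_jN_js_j(T_0)a_j^2\le3\varepsilon R,
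$$

because the edge groups and the two sides each contribute at most $\varepsilon$ to the sum. We have reached a state with

$$
\Phi\le(\theta+6\varepsilon)R \tag{13}
$$

at cost $K_0\le3DT_0/\zeta$.

**Instances far from satisfiable.** Suppose no labeling satisfies more than a fraction $2^{-\nu d}$ of the edges. We claim that every state of the form (10) has

$$
\Phi\ge(1-3\varepsilon)R. \tag{14}
$$

If the label groups suffer at least $1/\theta$ infections, then $\Phi\ge R$. Assume they suffer fewer. Since $(1-\varepsilon)(1-e^{-Y})\ge\frac14\min(1,Y)$,

$$
\sum_{h=1}^2\frac1{|U_h|}\sum_{u\in U_h}\sum_{\omega\in[D_h]}\min(1,Y_{u,\omega})\le M. \tag{15}
$$

Call a label group *heavy* if $Y_{u,\omega}\ge1$, and *light* otherwise. Call $e$ *covered* if, for some $\alpha$, both label groups that visit $(e,\alpha)$ are heavy.

By (15), regularity and Markov's inequality, at most a fraction $\varepsilon/3$ of the edges have more than $3M/\varepsilon$ heavy labels at their two endpoints together. Give each vertex an independent, uniformly random heavy label, or any label if it has none. Each remaining covered edge is then satisfied with probability at least $(\varepsilon/3M)^2$. By (12), at most a fraction $2\varepsilon/3$ of all edges are covered.

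Every location of an uncovered edge belongs to the class of some light group. For a label group $j$ on side $h$, the definition of $\tau$ gives

$$
\frac1{|E|D}\sum_{l\in{\rm class}(j)}W_l=\frac{Y_j}{|U_h|\sqrt{D_h}}.
$$

Summing over the light groups and using (15) and (12), we obtain

$$
\frac1{|E|}\sum_{e\ \text{uncovered}}Y_e=\frac1{|E|D}\sum_{e\ \text{uncovered}}\ \sum_\alpha W_{e,\alpha}\le\frac M{\sqrt{D_2}}\le\frac\varepsilon3 .
$$

The edge groups thus suffer at most $\varepsilon$ infections in total. So $\Phi\ge\Psi(\mathbf 1,s)\ge(1-2\varepsilon)R-3D$. Since $3D\le\varepsilon R$, this proves (14).

**Choice of horizon.** The quantities $S,A,L,T_0,K_0$ are bounded independently of the Label Cover instance, and so $\mathcal E'=O(\sqrt T)$ uniformly. Take $T$ to be a sufficiently large constant integer. By Lemma 6, (13) and (14), we have $J^*\le(\theta+7\varepsilon)RT$ in the first case and $J^*\ge(1-4\varepsilon)RT$ in the second. An estimate within $\varrho$ distinguishes the cases, which is NP-hard by Fact A.

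Finally, $C(s^0)\ge\Psi(\mathbf 1,s^0)\ge(1-2\varepsilon)R$. By (9), a large enough $T$ also ensures $\mathcal E\le\varepsilon_0J^*$. ∎

For fixed $R$ we can no longer immunize almost all of a group. Instead we make each location nearly indifferent between suppression and herd immunity, and let a small number of commuters break the ties.

*Proof of Theorem 1, part 3.* Choose a rational $q$ with $\max(\sqrt{\theta_0},1/2,1/R)<q<1$. Choose a rational $x^0>0$ so that $s^0=1-x^0$ satisfies $Rqs^0>1$. Put

$$
W^*=\frac{\log(Rqs^0)}q,\qquad \sigma^*=e^{-W^*/2},\qquad \bar\sigma=\frac{1+\sigma^*}2 .
$$

Let $\eta>0$ be a small rational. Let $\mu$ be a positive rational within $\eta$ of $3\bar\sigma(1-q^2)/(q^2-1/4)$. Implied constants below depend only on $R,q,x^0$.

**Construction.** Take a cubic graph on $n$ vertices, and make each vertex $u$ a location. There are three kinds of groups.

- The *residents* of $u$ have size $1$ and spend time $q$ at $u$.
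- The *visitors* of $u$ have size $\mu\eta$ and spend time $1/2$ at $u$.
- The *commuters* of an edge have size $\eta$ and spend time $1/2$ at each endpoint.

Thus $m_u=q+(3+\mu)\eta/2$. Set $\ell=q^2R$, so that $\lambda=q^2\lambda_c\ge\theta_0\lambda_c$.

For a state (10), write $\sigma_u=e^{-W_u/2}$. Let $\Phi_1$ be $\Phi$ with $C(s)$ replaced by $\Psi(\mathbf 1,s)$. Up to a constant, $\Phi_1$ equals $R\sum_jN_j(a_j^2-q^2)s_j$. The residents drop out of this sum, leaving

$$
Rs^0\eta\Big[(1-q^2)\sum_{uu'\in E}\sigma_u\sigma_{u'}-\mu\big(q^2-\tfrac14\big)\sum_u\sigma_u\Big].
$$

By the choice of $\mu$,

$$
\Phi_1=B+k\eta H(\sigma)+O(n\eta^2),\qquad H(\sigma)=\sum_{uu'\in E}(\sigma_u-\bar\sigma)(\sigma_{u'}-\bar\sigma).
$$

Here $k=Rs^0(1-q^2)$, and $B=O(n)$ is an explicit multiple of $n$. The function $H$ is affine in each variable, so its minimum over $[\sigma^*,1]^n$ is attained at a corner. This minimum is

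$$
H^*=\frac{(1-\sigma^*)^2}4\Big(\frac{3n}2-2\,{\rm maxcut}\Big).
$$

**Lower bound.** Let $Z=\{u:W_u>W^*+\sqrt\eta\}$. Take $w=0$ on $Z$ and $w=1$ elsewhere. Since $Rq^2s^0e^{-qW^*}=q$,

$$
\Phi-\Phi_1\ge\Psi(w,s)-\Psi(\mathbf 1,s)\ge|Z|\big(q-qe^{-q\sqrt\eta}-O(\eta)\big).
$$

Replacing each $\sigma_u$ by $\max(\sigma_u,\sigma^*)$ changes $H$ by $O(|Z|+n\sqrt\eta)$. For small $\eta$, the gain of order $|Z|\sqrt\eta$ above outweighs the resulting loss $O(|Z|\eta)$. Hence every reachable state satisfies

$$
\Phi\ge B+k\eta H^*-O(n\eta^{3/2}).
$$

**Upper bound.** Let $X$ be one side of a maximum cut. Set $T_0=1+\log(1/x^0)/(q\sqrt\eta)$ and $\zeta=\eta/(2RT_0)$. Keep each $u\in X$ fully open until $W_u$ reaches $W^*-\sqrt\eta$, and use $z_u=\zeta$ afterwards. Outside $X$, use $z_u=\zeta$ throughout.

While $u$ is open, (11) shows that its residents satisfy

$$
\dot x\ge2\big(qe^{q\sqrt\eta}/m_u-1\big)x\ge q\sqrt\eta\,x
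$$

for small $\eta$. Since $x\le1$, each $u\in X$ reaches its target before $T_0$. At time $T_0$ we therefore have $W_u\le\eta$ outside $X$, and $W^*-\sqrt\eta\le W_u\le W^*-\sqrt\eta+\eta$ on $X$. Thus $H(\sigma)=H^*+O(n\sqrt\eta)$.

Counting only residents, $(P\mathbf 1)_u\ge qe^{q(\sqrt\eta-\eta)}/m_u\ge1$ for every $u$. Lemma 2 then gives $\Phi=\Phi_1$ at this state. The cost of reaching it is at most $T_0\sum_um_u/\zeta$.

**Choice of horizon.** For fixed $\eta$, the error terms in Lemma 6 are at most a constant times $n\sqrt T$. So for all $T$ beyond a constant independent of $n$,

$$
J^*/T=B+k\eta H^*+O(n\eta^{3/2}).
$$

An estimate of $J^*$ within $\varrho=1+\eta^{3/2}$ therefore determines the maximum cut up to $O(n\sqrt\eta)$. For small $\eta$, this is NP-hard by Fact B.

Finally, $C(s^0)\ge\sum_u(Rq^2s^0-m_u)=\Omega(n)$. By (9), enlarging $T$ ensures $\mathcal E\le\varepsilon_0J^*$. ∎

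## S4. City-Suburb Model

Lemma 2 also explains the finding in [1] that a suburb can be restricted more than its city. When $Pv\ge v$, the optimal stabilizing lockdown is

$$
z_l=\frac{\sqrt{c_l/m_l}}{R\,\langle sa\rangle_l},
$$

where $\langle sa\rangle_l$ is the average of $s_ja_j$ over the people present at $l$. A location is restricted hard when its economic weight per attendee is low compared with the places where its visitors usually spend their time. This is the situation of a small suburb that receives many visitors from a city.

In Case 3 of the two-node example in [1], $v$ is proportional to $(1.012,\,0.541)$. The formula gives $z_{\rm suburb}/z_{\rm city}\approx0.61$, which agrees with the ratio $0.089/0.145$ reported there. The positive decay rate used in [1] only changes the factor $R$, so it does not affect the ratio.

## S5. Discounting and an Uncertain Vaccine Date

An exponentially distributed vaccine date with mean $T$, or discounting at rate $1/T$, leads to the objective

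$$
J(z)=\int_0^\infty e^{-t/T}\Big(c(z(t))+\lambda\sum_jN_ji_j(t)\Big)\,dt .
$$

**Proposition 7.** *Part 1 of Theorem 1 holds for this objective, with the same $\lambda_c$, $\delta$ and $\mathcal E$.*

*Proof.* The objective is an average of finite-horizon objectives, and the quota rule does not depend on the horizon. Averaging Lemma 5 and using concavity of the logarithm gives (8).

For the lower bound, take a lockdown with finite objective. Lemma 3 holds on every interval $[0,t]$. The decreasing function $e^{-t/T}s_j(t)$ is a mixture of the indicators of such intervals, with total weight at most one. Hence

$$
\int_0^\infty e^{-t/T}s_j\frac{f_j}{i_j}\,dt\ge R\int_0^\infty e^{-t/T}s_j\,dt-RL
=RT\Big(s_j^0-\int_0^\infty e^{-t/T}i_j\,dt\Big)-RL .
$$

Use this in (5), with $w$ a maximizer of $\Psi(\cdot,s^0)$. The discounted cost plus $\lambda_c$ times the discounted infections is then at least $TC(s^0)-SL$. This gives (9). ∎

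## S6. Robustness to Measurement Error

**Proposition 8.** *In the setting of Theorem 1, part 1, suppose the rule uses measurements $\hat p_l(t)\in[e^{-\eta}p_l(t),\,e^{\eta}p_l(t)]$ in place of $p_l(t)$. Then its objective is at most*

$$
J^*/\theta+e^{2\eta}\mathcal E+(e^{2\eta}-1)ST.
$$

*Proof.* Repeat the proof of Lemma 5 with $w_l=z_l\hat p_l/\kappa$. We still have $w\le v$, and the first equality in (6) still holds. Now $\hat p_l\le e^\eta p_l$ and $y_j\le e^\eta\kappa b_j$, so each positive term in the bounds grows by a factor of at most $e^{2\eta}$. By (4), this increases $\Psi(w(t),s^0)$ by at most $(e^{2\eta}-1)S$. Combining the resulting bound with (9) proves the claim. ∎
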